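# Low-rank bias in the first saddle escape: A one-layer proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep ReLU network trained from small weights must first leave the saddle at the origin. Bantzis, Simon and Jacot proved that, along the fastest escape direction, layer $\ell$ is rank one and linear up to a relative squared error $O(\ell^{-1/2})$. We give a short proof of their theorem, in which optimality is tested by replacing a single weight matrix with a rank-one matrix. The proof gives the rate $O(\ell^{-1})$ and implies the original bound with its constants. The same inequalities show that the error eventually decays doubly exponentially in $\ell$.

## 1 Introduction

What a neural network learns depends on the scale of its initial weights. When this scale is very small, training starts with a long plateau near the origin, during which the weights select a direction before they grow. In deep linear networks the fastest such direction has rank one in every layer (Jacot et al., 2021). Directional convergence has also been proved for sufficiently smooth homogeneous networks (Kumar & Haupt, 2024), and the length of the plateau has been determined for smooth activations (Rawal & DeWeese, 2026).

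ReLU networks are more delicate. Bantzis et al. (2026) showed that their fastest escape direction can have a first layer of rank two, but that its deeper layers are always close to rank one. This paper is about the proof of the latter result.

### 1.1 Rank-One Layers in Deep Networks

A signal cannot survive many layers of bounded Frobenius norm unless some of them are nearly rank one. Golowich et al. (2018) used this to replace one layer by a rank-one matrix at a small cost in the output. Timor et al. (2023) used it to bound the stable rank of minimum-norm networks on average over the layers. Such arguments do not say *which* layers have low rank.

Bantzis et al. (2026) locate these layers in three stages, and theirs is the only proof we know. They first find one nearly rank-one representation, by a product expansion and a counting argument (their Proposition 3.4). They then solve the escape problem for exactly rank-one inputs, perturb it, and spread the error over the layers with a second product expansion (their Proposition 3.3). Finally, they apply this to the subnetwork that follows the layer found in the first stage.

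### 1.2 Contributions

We work directly at the layer to be controlled. Replacing its weights by one explicit rank-one matrix shows two things at once: the distance of the activations to rank one never increases, and at an optimum this distance controls the next layer. No good layer has to be selected, and no auxiliary optimization problem has to be solved or perturbed. The result is Theorem 3.1, whose complete proof is in Appendices A.1 and A.2.

Several ingredients are borrowed. We keep from Bantzis et al. (2026) the non-negative singular vector, the telescoping of activation norms, and the expression of each error as a ratio of norms. Changing one layer and bounding the effect by a Lipschitz constant follows Golowich et al. (2018), although our replacement is built from the incoming activations rather than from the singular vectors of the weights. The monotonicity is closely related to an observation of Oono & Suzuki (2020) on graph networks: the ReLU does not increase the distance to a subspace with a non-negative orthonormal basis.

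Section 3.2 records two by-products of the argument. Section 4 explains how the original statement has to be read at the output layer.

## 2 Escape from the Origin

We follow the notation of Bantzis et al. (2026). The columns of $X$ are the training inputs. A network of depth $L\ge2$, with arbitrary widths and parameters $\theta=(W_1,\dots,W_L)$, computes

$$Z_0^\sigma=X,\qquad Z_\ell=W_\ell Z_{\ell-1}^\sigma,\qquad Z_\ell^\sigma=\sigma(Z_\ell)\quad(1\le\ell<L),$$

where $\sigma(x)=\max\{x,0\}$ acts entrywise. The output $Y_\theta=Z_L$ passes through no ReLU, so we set $Z_L^\sigma=Z_L$.

Near the origin, training is governed by the localized loss $\mathcal L_0(\theta)=\operatorname{Tr}[G^\top Y_\theta]$, where $G$ is the gradient of the cost at zero output.

**Definition 2.1.** An *optimal escape direction* is a minimizer of $\mathcal L_0$ on the sphere $\|\theta\|^2=\sum_\ell\|W_\ell\|_F^2=L$. Its *speed* is $s^*=-\min_{\|\theta\|^2=L}\mathcal L_0(\theta)$, which is assumed positive.

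For a matrix $A$ with singular values $s_1(A)\ge s_2(A)\ge\cdots$, define $\epsilon(A)\ge0$ by

$$\epsilon(A)^2=\sum_{i\ge2}s_i^2(A)=\|A\|_F^2-\|A\|_{op}^2 .$$

By the Eckart–Young theorem, $\epsilon(A)$ is the Frobenius distance from $A$ to the matrices of rank at most one.

## 3 Low Rank Bias from a Single Layer

We measure how far layer $\ell$ is from being rank one and linear by

$$r_\ell=\max\left\{\frac{\sum_{i\ge2}s_i^2(W_\ell)}{\sum_{i\ge1}s_i^2(W_\ell)},\ \frac{\sum_{i\ge2}s_i^2(Z_\ell^\sigma)}{\sum_{i\ge1}s_i^2(Z_\ell^\sigma)},\ \frac{\|Z_\ell^\sigma-Z_\ell\|_F^2}{\|Z_\ell\|_F^2}\right\}.$$

**Theorem 3.1.** *Let $K=\|X\|_F\|G\|_F/s^*$. At every optimal escape direction and for every $1\le\ell\le L$,*

$$r_\ell\le\frac{8(K^2-1)}{\ell}.$$

*In particular, with $c=K\sqrt{2\log K}$, every layer $\ell>c^2$ satisfies*

$$r_\ell\le 8\,\frac{c}{1-c\,\ell^{-1/2}}\,\ell^{-1/2}.$$

The second bound is Theorem 3.1 of Bantzis et al. (2026).

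### 3.1 Sketch of proof

We prune a layer by keeping only its response to the leading direction $u$ of its input, and only the neurons whose response is positive. The next proposition describes this operation. It involves neither the loss nor optimality.

**Proposition 3.2.** *Let $A\ne0$ have non-negative entries, let $\|W\|_F=1$, and let $\phi$ be the ReLU or the identity. Then $A$ has a leading pair of unit singular vectors $u,v$ with $v\ge0$. Set*

$$W'=\phi(Wu)\,u^\top,\qquad \delta=\sqrt{1-\|W'\|_F^2}\in[0,1].$$

*Then:*

**(a)** $\ \epsilon(\phi(WA))\le\|\phi(WA)-\phi(W'A)\|_F\le\delta\,\epsilon(A)$;

**(b)** $\ \|W\|_{op}\ge\sqrt{1-\delta^2}\ $ *and* $\ \|\phi(WA)\|_{op}\ge\sqrt{1-\delta^2}\,\|WA\|_F$.

Write $\epsilon_\ell=\epsilon(Z_\ell^\sigma)$, and let $\delta_\ell$ be the value of $\delta$ at layer $\ell$. Part (b) gives $r_\ell\le\delta_\ell^2$. Pruning saves $\delta_\ell^2$ in squared norm, while by (a) it moves the activations by at most $\delta_\ell\epsilon_{\ell-1}$. At an optimum this trade cannot be profitable, so $\delta_\ell=O(\epsilon_{\ell-1})$. Finally, the numbers $\epsilon_\ell^2$ are non-increasing by (a), and their sum is bounded by telescoping, so they are $O(1/\ell)$.

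### 3.2 Faster Decay and Other Escape Directions

The next two results are not needed for Theorem 3.1. They are proved in Appendix A.3. The first comes from combining $\epsilon_\ell\le\delta_\ell\epsilon_{\ell-1}$ with $\delta_\ell=O(\epsilon_{\ell-1})$, so that the error is squared at each layer.

**Corollary 3.3.** *Let $m=\lceil8K^2\rceil$. At every optimal escape direction, $r_\ell\le2^{-2^{\ell-m-1}}$ for $m<\ell\le L$.*

The second comes from pruning by an infinitesimal amount, which requires only stationarity.

**Proposition 3.4.** *Let $\theta$ be any escape direction, meaning that $\|\theta\|^2=L$ and that $\mathcal L_0$ is differentiable at $\theta$ with $\nabla\mathcal L_0(\theta)=-s\theta$ for some $s>0$. Then Theorem 3.1 and Corollary 3.3 hold at $\theta$, with $s$ in place of $s^*$.*

## 4 The output layer must be read without a ReLU

The original theorem is stated for all layers, in notation that would also allow $Z_L^\sigma=\sigma(Z_L)$. This choice affects only the last two ratios at $\ell=L$. The following example shows that both bounds would then be false, so our convention $Z_L^\sigma=Z_L$ gives up nothing.

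**Example 1.** *Take $L=2$, two hidden neurons, and*

$$X=\begin{bmatrix}1&0&0\\0&\eta&-\eta\end{bmatrix},\qquad G=\begin{bmatrix}1&\eta&\eta\\0&-\eta&\eta\\0&\eta&-\eta\end{bmatrix},\qquad\eta>0.$$

*As $\eta\to0$ we have $c\to0$. Yet there are optimal escape directions for which $\sigma(Z_2)$ has two equal nonzero singular values and $\|\sigma(Z_2)-Z_2\|_F/\|Z_2\|_F\to1$.*

**Proof.** A neuron with incoming weights $w$ and outgoing weights $o$ contributes $o^\top g(w)$ to $\mathcal L_0$, where

$$g(w)=G\sigma(X^\top w)=\big(\sigma(w_1)+\eta^2|w_2|,\ -\eta^2w_2,\ \eta^2w_2\big)^\top .$$

Thus $\|g(w)\|^2$ is the quadratic form of $\begin{bmatrix}1&\eta^2\\\eta^2&3\eta^4\end{bmatrix}$ evaluated at $(\sigma(w_1),|w_2|)$. This matrix has top eigenvalue $\mu^2$ with $\mu\ge1$, and a corresponding unit eigenvector $(a,b)$ with $a,b>0$. Summing over the two neurons gives $-\mathcal L_0\le\mu\sum\|o\|\|w\|\le\mu$ on the sphere. Equality holds for $w_\pm=(a,\pm b)^\top/\sqrt2$ and $o_\pm=-g(w_\pm)/\mu$.

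Hence $s^*=\mu$ and $1\le K^2\le(1+2\eta^2)(1+6\eta^2)$, so $c\to0$. For these weights,

$$\sigma(Z_2)=\frac{\eta^3b^2}{2\mu}\operatorname{diag}(0,1,1)\to0,$$

whereas $\|Z_2\|_F\ge s^*/\|G\|_F\ge(1+6\eta^2)^{-1/2}$. ∎

## 5 Discussion

**(1) Source of the better rate.** The original proof treats the distance to rank one as an arbitrary perturbation of the input to a subnetwork, which costs $\epsilon$. A layer can only read this perturbation through its weights orthogonal to $u$, and these are among the weights that pruning removes. The cost is therefore $\delta\epsilon$, which turns $\delta^2=O(\epsilon)$ into $\delta^2=O(\epsilon^2)$.

**(2) Exact rank one.** Bantzis et al. (2026) conjecture that the layers are exactly rank one beyond some finite depth. Corollary 3.3 supports this conjecture but does not prove it.

**(3) Later saddles.** Like the original theorem, our results concern the localized loss. They do not describe the dynamics after the first escape.

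## A Proofs

### A.1 Pruning One Layer

**Proof of Proposition 3.2.** Since $A\ge0$, replacing $v$ by its entrywise absolute value does not decrease $\|Av\|$, so we may take $v\ge0$. Write $A=\lambda uv^\top+E$, where $\lambda=\|A\|_{op}$, $u^\top E=0$ and $\|E\|_F=\epsilon(A)$. Note that

$$\|W'\|_F=\|\phi(Wu)\|\le\|Wu\|\le\|W\|_{op}\le1.\tag{1}$$

(a) Because $v\ge0$, we have $\phi(W'A)=\lambda\,\phi(Wu)v^\top=\phi(WA-WE)$. This matrix has rank at most one, which gives the first inequality. As $\phi$ is 1-Lipschitz, its distance to $\phi(WA)$ is at most

$$\|WE\|_F=\|W(I-uu^\top)E\|_F\le\sqrt{1-\|Wu\|^2}\;\|E\|_F\le\delta\,\epsilon(A).\tag{2}$$

(b) The first claim is contained in (1). The ReLU is sublinear and $v\ge0$, so entrywise

$$\sigma(WA)v\ge\sigma(WAv)=\lambda\,\sigma(Wu)\ge0.$$

For the identity we have $WAv=\lambda Wu$. In both cases $\|\phi(WA)\|_{op}\ge\lambda\|\phi(Wu)\|=\lambda\sqrt{1-\delta^2}$, and $\lambda\ge\|WA\|_F$. ∎

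### A.2 Low Rank Bias

**Proof of Theorem 3.1.** Multiplying $X$ and $G$ by positive constants does not change the minimizers, $r_\ell$ or $K$. We may therefore assume $\|G\|_F=s^*=1$, so that $\|X\|_F=K$. Since $\mathcal L_0$ is positively homogeneous in each weight matrix, normalizing the layers gives

$$-\mathcal L_0(\theta)\le\prod_{k=1}^L\|W_k\|_F\qquad\text{for every }\theta.\tag{3}$$

Fix an optimal escape direction. The left side of (3) equals $1$ there, so the AM–GM inequality forces $\|W_k\|_F=1$ for all $k$. Hence the loss is a 1-Lipschitz function of each $Z_k^\sigma$, and

$$K\ge K\|W_1\|_{op}\ge\|Z_1\|_F\ge\|Z_1^\sigma\|_F\ge\|Z_1^\sigma\|_{op}\ge\|Z_2\|_F\ge\dots\ge\|Z_L\|_F\ge1.\tag{4}$$

The three ratios defining $r_\ell$ are thus well defined, and they equal

$$1-\|W_\ell\|_{op}^2,\qquad1-\frac{\|Z_\ell^\sigma\|_{op}^2}{\|Z_\ell^\sigma\|_F^2},\qquad1-\frac{\|Z_\ell^\sigma\|_F^2}{\|Z_\ell\|_F^2}.\tag{5}$$

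For $\ell=1$, the chain (4) already gives $r_1\le1-K^{-2}\le K^2-1$.

For $\ell\ge2$, apply Proposition 3.2 to $A=Z_{\ell-1}^\sigma$ and $W=W_\ell$, taking $\phi$ to be the identity if $\ell=L$ and the ReLU otherwise. Call the resulting number $\delta_\ell$, and write $\epsilon_k=\epsilon(Z_k^\sigma)$. Part (b) and (5) give $r_\ell\le\delta_\ell^2$.

Let $\theta'$ be the network with $W_\ell$ replaced by $W'$. Bounding $-\mathcal L_0(\theta')$ from below by (a) and from above by (3), we get

$$1-\delta_\ell\,\epsilon_{\ell-1}\le-\mathcal L_0(\theta')\le\sqrt{1-\delta_\ell^2}\le1-\tfrac12\delta_\ell^2,\qquad\text{so}\qquad\delta_\ell\le2\epsilon_{\ell-1}.\tag{6}$$

Part (a) also gives $\epsilon_1\ge\epsilon_2\ge\cdots$, and (4) gives $\epsilon_k^2\le\|Z_k\|_F^2-\|Z_{k+1}\|_F^2$. Therefore

$$(\ell-1)\,\epsilon_{\ell-1}^2\le\sum_{k=1}^{\ell-1}\epsilon_k^2\le K^2-1.\tag{7}$$

Combining these bounds,

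$$r_\ell\le4\epsilon_{\ell-1}^2\le\frac{4(K^2-1)}{\ell-1}\le\frac{8(K^2-1)}{\ell}.$$

Finally, $1-K^{-2}\le2\log K$ gives $K^2-1\le c^2$. If $x=c\,\ell^{-1/2}<1$, then $r_\ell\le8x^2\le8x/(1-x)$, which is the second bound. ∎

### A.3 Faster Decay and Other Escape Directions

**Proof of Corollary 3.3.** Keep the normalization above and set $q_\ell=4\epsilon_\ell^2$. Proposition 3.2(a) and (6) give $q_\ell\le q_{\ell-1}^2$ for $\ell\ge2$, and (7) gives $q_m\le\frac12$. Hence $r_\ell\le q_{\ell-1}\le2^{-2^{\ell-m-1}}$. ∎

**Proof of Proposition 3.4.** Euler's identity in the variable $W_k$ gives $\mathcal L_0(\theta)=-s\|W_k\|_F^2$ for each $k$. So all layers have unit norm and $\mathcal L_0(\theta)=-s$. Normalize so that $\|G\|_F=s=1$. The only other use of optimality above was to obtain $\delta_\ell\le2\epsilon_{\ell-1}$, which we now prove directly.

In the notation of Appendix A.1, replace $W=W_\ell$ by $(1-t)W+tW'$ for $t\in[0,1]$. The derivative of the loss at $t=0$ is $-\operatorname{Tr}[W^\top(W'-W)]=\delta_\ell^2$.

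Consider a row $w^\top$ of $W$. If $\ell=L$ or $w^\top u\ge0$, its preactivations change by $-t\,w^\top E$. Otherwise the row is multiplied by $1-t$, so its activations change by $-t\,\sigma(w^\top A)$, and $0\le\sigma(w^\top A)\le\sigma(w^\top E)$. The activations of the layer, and hence the loss, therefore move by at most $t\|WE\|_F$. By (2), this gives $\delta_\ell^2\le\delta_\ell\,\epsilon_{\ell-1}$, so $\delta_\ell\le\epsilon_{\ell-1}$. ∎
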